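\documentclass{article}

\usepackage{a4wide}
\usepackage{amsthm,amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Noether's Theorem for All Lipschitz Extremals with Time Delay:\\
A Convexity Criterion and Its Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which Lagrangians with one constant delay every Lipschitz
Euler--Lagrange extremal obeys Noether's energy law, so that the
DuBois--Reymond condition need not be imposed separately. For superlinear
Lagrangians, and allowing external forces, this happens exactly when the sums
of the Lagrangian along the delay are convex in the velocities. For one unknown
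function the criterion amounts to convexity up to a gauge-term. We then prove
that the question is algorithmically undecidable, already for one unknown
function, no external force, and polynomial Lagrangians of bounded degree with
integer coefficients. The same is true of weak lower semicontinuity.
\end{abstract}

% ------------------------

\section{Introduction}

Noether's theorem of 1918 attaches a conservation law to each continuous symmetry
of a variational problem \cite{Noether}. For extremals that are only Lipschitz the
conclusion may fail, because the energy can jump at a corner. It is recovered by
keeping only the extremals that satisfy the DuBois--Reymond condition
\cite{Torres}. Problems with time delay were considered in \cite{FT} (see also
\cite{DKM,Iso}), and Frederico, Odzijewicz and Torres proposed the same
restriction for their Lipschitz extremals \cite{FOT}. Here we ask when this
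restriction is needed: \emph{can one tell from the Lagrangian whether all its
Lipschitz extremals obey the energy law?}

Without delay, convexity in the velocity makes the restriction superfluous, and
for a polynomial this can be tested by Tarski's algorithm \cite{Tarski}. With delay
we find an exact criterion of the same kind, but we prove that no test exists.
More precisely, we construct a family of scalar polynomial Lagrangians
\begin{equation}
\label{eq:intro}
\bigl(\Lambda(q(t-\tau))\,\dot q(t)+\dot q(t-\tau)\bigr)^2
+W(q(t),q(t-\tau))\,\dot q(t)^2+\dot q(t)^4+V(q(t),q(t-\tau)),
\end{equation}
indexed by a positive integer $a$. The energy law holds along all Lipschitz
extremals, on all time intervals, if and only if a certain counter machine runs
forever on input $a$. The quadratic part of \eqref{eq:intro} at the origin is
the example $(\dot q(t)+\dot q(t-\tau))^2$ of \cite{FOT}.

The role of convexity in the lower semicontinuity and relaxation of functionals
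with deviating arguments is studied in \cite{DS,SZ}. Convexity of a given
polynomial is decidable, although NP-hard \cite{AOPT}. Several properties required
for all lengths at once are known to be undecidable, such as boundedness of matrix
products \cite{BT} and nonnegativity of a symmetric function in any number of
variables \cite{DeS}. We have not found the present question, or an undecidability
result for convexity of delayed functionals, in the literature. We use Guinn's
reduction to a problem without delay \cite{Guinn}, the simulation of counter
machines by one-dimensional rational maps \cite{KPS}, and the method of large
controls of Jurdjevic and Kupka \cite{JK}. The new step is to turn a computation
into a convexity property, in such a way that no approximate run of the machine
can destroy convexity.

Section~\ref{sec:prelim} fixes the problem and the form of the DuBois--Reymond
condition. An example in Section~\ref{sec:example} explains why this form differs
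from the one in \cite{FOT}. In Section~\ref{sec:convex} we obtain the convexity
criterion (Theorem~\ref{thm:criterion}) and its expression through a gauge-term
(Theorem~\ref{thm:gauge}). The main result, undecidability
(Theorem~\ref{thm:main}), is proved in Section~\ref{sec:undec}.

% ------------------------

\section{Preliminaries}
\label{sec:prelim}

Fix a delay $\tau>0$ and a Lagrangian $L(x,v,y,w)$ of class $\mathcal C^2$ on
$\mathbb R^{4n}$. Subscripts $x,v,y,w$ denote partial derivatives. For a horizon
$T\ge\tau$ we consider
\[
J[q]=\int_0^T L[q]_\tau(t)\,dt,\qquad
[q]_\tau(t)=\bigl(q(t),\dot q(t),q(t-\tau),\dot q(t-\tau)\bigr),
\]
on Lipschitz functions $q:[-\tau,T]\to\mathbb R^n$ with $q(T)$ prescribed and
$q=\delta$ on $[-\tau,0]$. The history $\delta$ is continuous and is $\mathcal C^2$
on each of finitely many closed intervals covering $[-\tau,0]$. Terms evaluated at
$[q]_\tau(t)$ with $t>T$ are taken to be zero.

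\begin{definition}[Extremals]
Let $f\in L^\infty([0,T];\mathbb R^n)$. A Lipschitz function $q$ is an extremal
with force $f$ if its momentum $p(t)=L_v[q]_\tau(t)+L_w[q]_\tau(t+\tau)$ agrees
almost everywhere with a Lipschitz function on $[0,T]$ and
\[
\dot p(t)=L_x[q]_\tau(t)+L_y[q]_\tau(t+\tau)+f(t)\quad\text{a.e.}
\]
If $f=0$, we simply call $q$ an extremal.
\end{definition}

For $f=0$ these are the Euler--Lagrange equations with time delay in integral form
\cite{Hughes,FOT}. They say that the first variation of $J$ vanishes.

We recall Guinn's reduction \cite{Guinn}. Remove from $(0,\tau)$ the points
congruent modulo $\tau$ to $T$ or to a break point of $\delta$. The remaining open
intervals are called \emph{cells}. On a cell, the number $N$ of integers $k\ge1$
with $t+(k-1)\tau<T$ is constant. Put $q_k(t)=q(t+(k-1)\tau)$ for $0\le k\le N$,
define $p_k$ and $f_k$ likewise for $k\ge1$, and let
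\[
L_N(x_0,\dots,x_N;v_0,\dots,v_N)=\sum_{k=1}^N L(x_k,v_k,x_{k-1},v_{k-1}).
\]
The function $q_0(t)=\delta(t-\tau)$ is given. Along an extremal with force $f$,
\begin{equation}
\label{eq:EL}
p_k=\frac{\partial L_N}{\partial v_k},\qquad
\dot p_k=\frac{\partial L_N}{\partial x_k}+f_k,\qquad k=1,\dots,N.
\end{equation}
These are the Euler--Lagrange equations of the Lagrangian without delay
\begin{equation}
\label{eq:F}
F(t,\mathbf x,\mathbf v)=L_N\bigl(q_0(t),\mathbf x;\dot q_0(t),\mathbf v\bigr),
\qquad \mathbf x,\mathbf v\in\mathbb R^{nN}.
\end{equation}

\begin{definition}[DuBois--Reymond condition with time delay]
An extremal with force $f$ satisfies the DuBois--Reymond condition if, on every
cell, its energy
\[
E(t)=\sum_{k=1}^N\bigl(p\cdot\dot q-L[q]_\tau\bigr)\bigl(t+(k-1)\tau\bigr)
\]
agrees almost everywhere with a Lipschitz function and
\begin{equation}
\label{eq:DBR}
\dot E(t)=\sum_{k=1}^N f_k\cdot\dot q_k
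-L_y[q]_\tau(t)\cdot\dot q_0(t)-L_w[q]_\tau(t)\cdot\ddot q_0(t)\quad\text{a.e.}
\end{equation}
\end{definition}

\begin{remark}
This is the classical DuBois--Reymond condition for \eqref{eq:F}, so every Lipschitz
minimizer of $J$ satisfies it with $f=0$ \cite[Section~2.2]{Cesari}. It is
Noether's law for time translations: if $f=0$, then $E$ is constant on each
subinterval of a cell where $q_0$ is constant. Once it holds, the conservation laws
of the other symmetries of \eqref{eq:F} follow as in \cite{Torres}.
\end{remark}

\begin{definition}[Noether property]
We say that $L$ has the Noether property if, for all $T$ and $\delta$, every
extremal satisfies the DuBois--Reymond condition. We say that $L$ has the stable
Noether property if this is true of the extremals with any force.
\end{definition}

% ------------------------

\section{Minimizers may fail to satisfy the pointwise DuBois--Reymond condition}
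\label{sec:example}

The condition used in \cite{FT,FOT} asks that $p\cdot\dot q-L[q]_\tau$ itself be
constant, without summing along the delay. In \cite{Iso,DKM} an additional relation
between $t$ and $t+\tau$ is imposed in order to derive it. It is not a necessary
condition, even for the functional of \cite{FOT}. Consider
\[
\int_0^3\bigl(\dot q(t)+\dot q(t-1)\bigr)^2dt\longrightarrow\min,\qquad
q(t)=\tfrac12(t+1)^2\ \text{ on }[-1,0],\qquad q(3)=2 .
\]
With $\omega(t)=\dot q(t)+\dot q(t-1)$, the only constraint is
$\int_0^1\omega+\int_2^3\omega=q(3)-q(-1)=2$. Hence the unique minimizer has
$\omega=1,0,1$ on the three unit intervals. This gives $p\equiv2$ and
\[
\dot q_1=1-t,\qquad \dot q_2=t-1,\qquad \dot q_3=2-t,\qquad 0<t<1 .
\]
At the times $t$, $t+1$, $t+2$ the quantity $p\dot q-L[q]_\tau$ equals $1-2t$,
$2t-2$, $3-2t$, so it is nowhere locally constant. The sum $E=2-2t$ does satisfy
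\eqref{eq:DBR}. For this reason we work with the summed condition.

% ------------------------

\section{Noether's theorem with time delay for all Lipschitz extremals}
\label{sec:convex}

\begin{definition}[Chain convexity]
The Lagrangian $L$ is chain convex if $L_N$ is convex in $(v_1,\dots,v_N)$ for
every $N\ge1$ and all $x_0,\dots,x_N,v_0$. It is superlinear if for all $x,y$ and
$A>0$ there is $B$ such that $L(x,v,y,w)\ge A|v|-B$ for all $v,w$.
\end{definition}

\begin{theorem}[Criterion for the stable Noether property]
\label{thm:criterion}
If $L$ is chain convex, then it has the stable Noether property. If $L$ is
superlinear, the converse also holds.
\end{theorem}

\begin{proof}
The first part is the usual argument for convex Lagrangians. Let $q$ be an extremal
with force $f$. On a cell, write $\mathbf q=(q_1,\dots,q_N)$ and
$\mathbf p=(p_1,\dots,p_N)$, and take $M\ge\|\dot{\mathbf q}\|_\infty$. By
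convexity and \eqref{eq:EL}, $E$ agrees almost everywhere with the Lipschitz function
\[
e(t)=\max_{|\mathbf v|\le M}
\bigl\{\mathbf p(t)\cdot\mathbf v-F(t,\mathbf q(t),\mathbf v)\bigr\}.
\]
For almost every $t$, the functions $e,\mathbf p,\mathbf q$ are differentiable at $t$
and the maximum is attained at $\mathbf v=\dot{\mathbf q}(t)$. For this fixed
$\mathbf v$, the nonnegative function
$s\mapsto e(s)-\mathbf p(s)\cdot\mathbf v+F(s,\mathbf q(s),\mathbf v)$ vanishes at
$s=t$. So does its derivative. Therefore
$\dot e=(\dot{\mathbf p}-F_{\mathbf x})\cdot\dot{\mathbf q}-F_t$, which is
\eqref{eq:DBR}.

Now let $L$ be superlinear, and suppose that
$G(\mathbf v)=L_N(x_0,\mathbf x;v_0,\mathbf v)$ is not convex. Then $G$ does not lie
above all its tangent planes. So there is $\mathbf v^-$ that does not minimize
$G(\mathbf v)-\bar{\mathbf p}\cdot\mathbf v$, where
$\bar{\mathbf p}=\nabla G(\mathbf v^-)$. By superlinearity a minimizer $\mathbf v^+$
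exists, and
\begin{equation}
\label{eq:jump}
\nabla G(\mathbf v^\pm)=\bar{\mathbf p},\qquad
\bar{\mathbf p}\cdot\mathbf v^+-G(\mathbf v^+)>
\bar{\mathbf p}\cdot\mathbf v^--G(\mathbf v^-).
\end{equation}
Take $T=N\tau$ and a smooth $q_0$ on $[0,\tau]$ with $q_0(\tau/2)=x_0$,
$\dot q_0(\tau/2)=v_0$ and $q_0(\tau)=0$. Choose $\mathbf q$ continuous on $[0,\tau]$
and cubic on each half, as follows. At $\tau/2$ it has value $\mathbf x$ and
one-sided derivatives $\mathbf v^-$ and $\mathbf v^+$. At $t=0$ and $t=\tau$ it
vanishes, and its derivative minimizes $F(t,0,\cdot)$.

Then $\mathbf p$ is continuous, piecewise $\mathcal C^1$, and zero at both ends.
Consequently the $q_k$ fit together into a Lipschitz function $q$ with Lipschitz
momentum. It is an extremal with the bounded force defined by \eqref{eq:EL}. By
\eqref{eq:jump}, its energy jumps at $\tau/2$.
\end{proof}

\begin{remark}
\label{re:lsc}
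The functional $J$ is the sum over the cells of the integrals of \eqref{eq:F}. For
such integrals, convexity in the velocity is sufficient for sequential weak$^*$ lower
semicontinuity in $W^{1,\infty}$. It is also necessary, by oscillations supported in
a small interval \cite[Chapter~3]{Dacorogna}. Thus $L$ is chain convex exactly when
$J$ is lower semicontinuous in this sense for all horizons and boundary data.
\end{remark}

The difference $g(q(t),\dot q(t))-g(q(t-\tau),\dot q(t-\tau))$ is the derivative of
$\int_{t-\tau}^t g(q,\dot q)\,ds$. This motivates the next definition.

\begin{definition}[Convexity up to a gauge-term]
We say that $L$ is convex up to the gauge-term $g(x,v)$ if $g$ is convex in $v$ and
$L(x,v,y,w)-g(x,v)+g(y,w)$ is convex in $(v,w)$ for all $x,y$.
\end{definition}

The function $h$ in the following proof is a required supply in the sense of Willems
\cite{Willems}. A local analogue of the statement, with quadratic corrections, is due
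to Griewank and Toint \cite{GT}.

\begin{theorem}[Gauge form of the criterion]
\label{thm:gauge}
A Lagrangian that is convex up to a gauge-term is chain convex. If $n=1$, the
converse also holds.
\end{theorem}

\begin{proof}
The first assertion follows because $L_N$ is a sum of convex terms plus
$g(x_N,v_N)-g(x_0,v_0)$.

Let $n=1$ and let $L$ be chain convex. For $z=(x,v)$ and $z'=(y,w)$, denote by
$H_{z,z'}$ the Hessian form of $L$ with respect to $(v,w)$. Define
\[
h(z)=\inf\sum_{k=1}^N H_{z_k,z_{k-1}}(\xi_k,\xi_{k-1}),
\]
where the infimum is over all $N\ge1$ and all $z_k,\xi_k$ with $z_N=z$, $\xi_0=0$
and $\xi_N=1$. By chain convexity, $0\le h(z)\le L_{vv}(z,0)$. As an infimum of
continuous functions, $h$ is Borel. Multiplying by $\eta$ the $\xi_k$ of a sequence
that ends at $z'$, and appending $(z,\xi)$, we get
\[
h(z)\,\xi^2\le H_{z,z'}(\xi,\eta)+h(z')\,\eta^2\qquad(\xi\neq0).
\]
Put $g(x,v)=\int_0^v(v-u)h(x,u)\,du$, which is convex in $v$. Restrict
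$L-g(x,v)+g(y,w)$ to a line of the $(v,w)$-plane with direction $(\xi,\eta)$,
$\xi\eta\ne0$. The restriction has a locally Lipschitz derivative, and its second
derivative is nonnegative almost everywhere by the last inequality. So it is convex.
Convexity on the remaining lines follows by continuity.
\end{proof}

\begin{example}
Let $L=v^2+2cvw+v^4$. If $|c|\le1/2$, then $L$ is convex up to $g=v^2/2$, although it
is not convex in $(v,w)$ for $c\neq0$. In general, $L_N$ is convex exactly when
$2|c|\cos\frac{\pi}{N+1}\le1$. For $|c|$ slightly above $1/2$, the DuBois--Reymond
restriction is therefore needed only on very long time intervals.
\end{example}

% ------------------------

\section{Undecidability of Noether's theorem for Lipschitz extremals with time delay}
\label{sec:undec}

We use Minsky's theorem \cite[Chapter~14]{Minsky} in the following form, where two
counters are stored as the exponents of $2$ and $3$ in a single register.

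There is a machine with finitely many states, among them an initial state $\sigma_0$
and a halting state $*$, whose register holds a positive integer $m$. In a state
$\sigma\ne*$, with $m\equiv r\pmod 6$, it replaces $m$ by the integer $c(\sigma,r)m$,
where $c(\sigma,r)\in\{1,2,3,\frac12,\frac13\}$, and passes to a state
$\sigma'(\sigma,r)$. The set $\mathcal H$ of initial register values $a\ge1$ for which
it halts is recursively enumerable but not recursive.

\subsection{A counter machine on a real algebraic curve}

We build a finite directed graph. Its vertices are $0$, one vertex $\alpha_\sigma$ for
each state, and vertices $\beta_\sigma$, $\gamma^1_{\sigma,r},\dots,\gamma^4_{\sigma,r}$
for $\sigma\ne*$ and $r\in\mathbb Z/6\mathbb Z$. We write $*$ for $\alpha_*$. Each
edge $e$ carries a rational function $\varphi_e=P_e/D_e$:
\[
\begin{array}{l|l|l}
\text{edge } e & P_e(s) & D_e(s)\\ \hline
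0\to\alpha_{\sigma_0} & s(2-s) & a\\
\alpha_\sigma\to\beta_\sigma & 1-s & 1\\
\beta_\sigma\to\gamma^1_{\sigma,1} & 2(1-s) & 2+(1-s)^2\\
\gamma^1_{\sigma,r}\to\gamma^2_{\sigma,r} & 1-2s & 2\\
\gamma^2_{\sigma,r}\to\gamma^1_{\sigma,r+1} & 1-2s & 1+2s\\
\gamma^1_{\sigma,r}\to\gamma^3_{\sigma,r} & 1-s & 1\\
\gamma^3_{\sigma,r}\to\gamma^4_{\sigma,r} & 1-3s & 3\\
\gamma^4_{\sigma,r}\to\alpha_{\sigma'(\sigma,r)} & 6(1-3s)/c(\sigma,r) & 3(2+3s)
\end{array}
\]
No edge enters $0$, none leaves $*$, and there are no parallel edges. All coefficients
are integers, and
\begin{equation}
\label{eq:table}
D_e\ge1\ \text{ and }\ \varphi_e\le3\ \text{ on }[0,\infty),\qquad
P_e\le-1\ \text{ on }[4,\infty).
\end{equation}
Except in the first row, $|\varphi_e'|\le14$ on $[0,\infty)$.

From a pair $(i,s)$ one may move along an edge $e:i\to j$ to $(j,\varphi_e(s))$,
provided that $\varphi_e(s)\ge0$. Let $S_i$ be the set of values $s$ for which $(i,s)$
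can be reached from $(0,1)$.

\begin{lemma}[Simulation]
\label{lem:sim}
We have $S_0=\{1\}$ and $S_i\subset[0,1]$ for all $i$. The set $S_*$ is nonempty if
and only if $a\in\mathcal H$. If $e:i\to j$ and $s\in S_i$, then either
$\varphi_e(s)\in S_j$ or $\varphi_e(s)\le-1/6$.
\end{lemma}

\begin{proof}
The first move leads to $(\alpha_{\sigma_0},1/a)$. From $(\alpha_\sigma,1/m)$, two
moves lead to $\gamma^1_{\sigma,1}$ with value $(m+\frac1{2m})^{-1}$. Suppose that we
are at $\gamma^1_{\sigma,r}$ with value $s=(l+\frac1{2m})^{-1}$, where $1\le l\le m$
and $r\equiv m-l+1$.

If $l\ge2$, then $s<1/2$. The route through $\gamma^2_{\sigma,r}$ leads to
$\gamma^1_{\sigma,r+1}$ with value $s/(1-s)=(l-1+\frac1{2m})^{-1}$. The other route
stops at $\gamma^3_{\sigma,r}$, since its next value would be $s-2/3<-1/6$.

If $l=1$, then $s\ge2/3$ and $r\equiv m$. The move to $\gamma^2_{\sigma,r}$ is
forbidden, since $1/2-s\le-1/6$. The other route takes the values $1-s$, $s-2/3$, and
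finally $2(1/s-1)/c=1/(cm)$ at $\alpha_{\sigma'(\sigma,r)}$, where $c=c(\sigma,r)$.
This is one step of the machine. All the assertions follow by induction.
\end{proof}

Number the vertices $0,1,2,\dots$, keeping the label $0$, and put
\[
b_i=10i-1,\qquad X_i=[b_i-2,b_i+2],\qquad s_i(x)=(x-b_i)^2 .
\]
We represent the pair $(i,s)$ by the point $b_i+\sqrt s$. In particular, $(0,1)$ is
represented by $0$. Define the polynomial
\[
R(x,y)=\prod_{e:\,i\to j}\Bigl(D_e(s_i(y))\,s_j(x)-P_e(s_i(y))\Bigr).
\]
It vanishes when a move leads from $y$ to $x$. By \eqref{eq:table}, the factor of
$e:i\to j$ is at least $1$ outside the box $X_j\times X_i$. These boxes are disjoint.
Hence
\begin{equation}
\label{eq:R}
R\ge1\ \text{ outside all the boxes},\qquad
|R(x,y)|\ge|s_j(x)-\varphi_e(s_i(y))|\ \text{ in the box of } e .
\end{equation}

The next lemma says that the distance to the true computation,
\[
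d(x)=\min\Bigl\{1,\ \inf_i\,\inf_{s\in S_i}|s_i(x)-s|\Bigr\},
\]
grows in a controlled way along arbitrary sequences of real numbers. Its constant does
not depend on the sets $S_i$.

\begin{lemma}[Propagation of errors]
\label{lem:error}
For all real $x,y$,
\[
d(x)\le84\bigl(|y|\,d(y)+|x|\,|R(x,y)|\bigr).
\]
\end{lemma}

\begin{proof}
Since $S_0=\{1\}$, we have $d(x)\le\min\{1,|x(x+2)|\}\le3|x|$. By \eqref{eq:R}, this
proves the claim outside the boxes. It also proves the claim when $d(y)=1$, because
then $|y|\ge1/3$.

Let $(x,y)$ be in the box of $e:i\to j$, with $d(y)<1$. Then $|x|\ge1$, because
$j\neq0$. Also $d(y)=\inf_{s\in S_i}|s_i(y)-s|$, because $s_l(y)>4$ for $l\ne i$. For
$s\in S_i$, each alternative of Lemma~\ref{lem:sim} gives
$d(x)\le6|s_j(x)-\varphi_e(s)|$. Thus
\[
d(x)\le6|R(x,y)|+6\inf_{s\in S_i}|\varphi_e(s_i(y))-\varphi_e(s)| .
\]
If $i\ne0$, the infimum is at most $14\,d(y)$, and $|y|\ge1$. If $i=0$, it equals
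$(s_0(y)-1)^2/a\le d(y)^2\le3|y|\,d(y)$.
\end{proof}

\subsection{Chain convexity and the halting problem}

Put $\kappa=84^2$ and
\[
W(x,y)=\kappa\,x^2R(x,y)^2\bigl(s_*(x)+s_*(y)-2\bigr),\qquad
\Lambda(y)=1+Ka^2y^2 .
\]
Note that $\Lambda^2/2\ge2Ka^2y^2$. Since $R$ is affine in $a$, we have $|W|\le Ca^2$
on $X_*\times X_*$, with $C$ independent of $a$. We can therefore fix an integer
$K\ge\kappa$, independent of $a$, such that
\begin{equation}
\label{eq:W}
\tfrac12\Lambda^2+W\ge1\ \text{ on }X_*\times X_*,\qquad
W\ge2\kappa\,x^2R^2\ \text{ elsewhere}.
\end{equation}
Fix also an odd integer $\nu\ge3$ larger than the degree of $W$ in $y$. Our Lagrangian is
\begin{equation}
\label{eq:La}
L^a=Q(x,y;v,w)+v^4+x(y+y^\nu),\qquad
Q(x,y;v,w)=\bigl(\Lambda(y)v+w\bigr)^2+W(x,y)v^2 .
\end{equation}
It is a polynomial in $(a,x,v,y,w)$ with integer coefficients. It is superlinear, and
$L^a_{vv}>0$ by \eqref{eq:W}. The Hessian form of $L^a_N$ in $(v_1,\dots,v_N)$ is
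$2Q_N+12\sum v_k^2\xi_k^2$, where
\[
Q_N=\sum_{k=1}^NQ(x_k,x_{k-1};\xi_k,\xi_{k-1}),\qquad \xi_0=0 .
\]
So $L^a$ is chain convex if and only if all the forms $Q_N$ are nonnegative.

\begin{lemma}[Convexity detects halting]
\label{lem:halt}
The Lagrangian $L^a$ is chain convex if and only if $a\notin\mathcal H$.
\end{lemma}

\begin{proof}
Let $a\notin\mathcal H$ and $h=d^2$. We claim that
\begin{equation}
\label{eq:cert}
h(x)\le\tfrac12\Lambda(y)^2h(y)+W(x,y)\qquad\text{for all }x,y .
\end{equation}
Outside $X_*\times X_*$ this follows from \eqref{eq:W}, because Lemma~\ref{lem:error}
gives $h(x)\le2\kappa(y^2h(y)+x^2R^2)$. Inside, $h(x)=h(y)=1$ because $S_*$ is empty,
and \eqref{eq:W} applies again. Minimizing in $\eta$ and using $0\le h\le1$, we find
\[
(\Lambda\xi+\eta)^2+h(y)\eta^2\ge\frac{h(y)}{1+h(y)}\Lambda^2\xi^2
\ge\tfrac12h(y)\Lambda^2\xi^2 .
\]
With \eqref{eq:cert}, this yields $Q(x,y;\xi,\eta)\ge h(x)\xi^2-h(y)\eta^2$. Summing,
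we get $Q_N\ge h(x_N)\xi_N^2\ge0$.

Let $a\in\mathcal H$, and suppose that $l$ moves lead from $(0,1)$ to the vertex $*$.
For an integer $M\ge1$ put $N=M+l+1$. Take $x_0=\dots=x_M=0$, let
$x_{M+1},\dots,x_{M+l}$ represent the successive pairs of this run, and take $x_N=b_*$.
For $k<N$ we have $W(x_k,x_{k-1})=0$, because $x_k=0$ or $R(x_k,x_{k-1})=0$. The last
point $(x_N,x_{N-1})$ lies in no box, and $s_*(x_N)+s_*(x_{N-1})\le1$. Hence
$W(x_N,x_{N-1})<0$. Choose
\[
\xi_k=(-1)^kk/M\quad(k\le M),\qquad
\xi_k=-\xi_{k-1}/\Lambda(x_{k-1})\quad(k>M).
\]
Since $\Lambda(0)=1$, we obtain $Q_N=1/M+W(x_N,x_{N-1})\,\xi_N^2$. The second term is
negative and does not depend on $M$. So $Q_N<0$ for large $M$.
\end{proof}

\subsection{Controllability of the extremals through their history}

Theorem~\ref{thm:criterion} uses a force to bring an extremal to a point where
convexity fails. We now show that, for $L^a$, a suitable history does the same.
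Equations \eqref{eq:EL} with $f=0$ read
\begin{align}
p_k&=2\Lambda(x_{k-1})\bigl(\Lambda(x_{k-1})v_k+v_{k-1}\bigr)+2W(x_k,x_{k-1})v_k+4v_k^3
+\bigl[2\Lambda(x_k)v_{k+1}+2v_k\bigr],\label{eq:p}\\
\dot p_k&=x_{k-1}^\nu+x_{k-1}+W_x(x_k,x_{k-1})v_k^2
+\bigl[L^a_y(x_{k+1},v_{k+1},x_k,v_k)\bigr],\label{eq:pdot}
\end{align}
for $1\le k\le N$, where the square brackets are omitted if $k=N$. Since $\Lambda\ge1$,
equation \eqref{eq:p} determines $v_{N-1},\dots,v_0$ in turn from $v_N$. Together with
$\dot x_k=v_k$, $0\le k\le N$, we obtain a smooth control system $\Sigma$ with control
$u=v_N$ and state
\[
z=(z_1,\dots,z_{2N+1})=(x_0,p_1,x_1,p_2,\dots,p_N,x_N).
\]
By descending induction on $k$, it has the following structure.
\begin{itemize}
\item[(i)] $\dot x_k$ depends only on $u$ and on the coordinates from $x_k$ onward. It
is a polynomial in $u$ of degree $3^{N-k}$ whose leading coefficient never vanishes.
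\item[(ii)] $\dot p_k$ depends only on $u$, on $x_{k-1}$, and on the coordinates from
$x_k$ onward. It has degree at most $2\cdot3^{N-k}$ in $u$, and it is monic of degree
$\nu$ in $x_{k-1}$.
\end{itemize}

\begin{lemma}[Exact controllability]
\label{lem:control}
In any prescribed positive time, and with a piecewise smooth control, every state of
$\Sigma$ can be steered to the origin and can be reached from the origin.
\end{lemma}

\begin{proof}
\emph{Approximate controllability.} Let $\Sigma_j$ be the system for
$(z_j,\dots,z_{2N+1})$ in which $z_1,\dots,z_{j-1}$ are treated as additional controls.
Say that a state \emph{leads to} another if, for every $\varepsilon>0$, a piecewise
constant control takes the first to within $\varepsilon$ of the second in time less
than $\varepsilon$.

In $\Sigma_j$, every state leads to each state that differs from it only in $z_j$. We
call this \emph{resetting} $z_j$. Indeed, if $z_j=x_k$, let $u\to\pm\infty$ and rescale
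time by $|u|^{3^{N-k}}$. If $z_j=p_k$, put $u=0$, let $x_{k-1}\to\pm\infty$, and rescale
time by $|x_{k-1}|^\nu$. By (i) and (ii), the rescaled vector fields converge, locally
uniformly with their derivatives, to two opposite nowhere vanishing multiples of
$\partial/\partial z_j$. Continuous dependence of solutions proves the assertion.

We deduce, by descending induction on $j$, that in $\Sigma_j$ every state leads to every
other. This is clear for $j=2N+1$. Given a piecewise constant control for
$\Sigma_{j+1}$, divide its intervals of constancy into $O(1/\rho)$ steps of length at
most $\rho$. Before each step, reset $z_j$ to the value prescribed by that control, with
error and duration at most $\rho^2$. During the step, apply the remaining controls. Then
$z_j$ stays within $O(\rho)$ of its prescribed value during the step, so the later
coordinates acquire an error $O(\rho^2)$. By Gronwall's inequality, they approach the
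trajectory of $\Sigma_{j+1}$ as $\rho\to0$. The resets take total time $O(\rho)$. A last
reset of $z_j$ completes the induction.

\emph{Local controllability.} The origin is an equilibrium for $u=0$. The linearization
there is $p=Av$, $\dot p=Bx$, $\dot x=v$, where
\[
(Av)_k=2v_{k-1}+2v_k+[2v_k+2v_{k+1}],\qquad (Bx)_k=x_{k-1}+[x_{k+1}].
\]
We apply the Hautus test. Suppose that a complex linear form
$\ell=\xi\cdot p+\zeta\cdot x$ satisfies $\dot\ell=\lambda\ell$ for all states and
controls, that is, for all $x$ and $v$. Then $\zeta=\lambda A^\top\xi$ and
$(\lambda^2A-B)^\top\xi=0$. The matrix $\lambda^2A-B$ has rows $1,\dots,N$ and columns
$0,\dots,N$. Its entries are $2\lambda^2-1$ at $(k,k\pm1)$, $4\lambda^2$ or $2\lambda^2$
at $(k,k)$, and zero elsewhere. If $2\lambda^2\ne1$, its first $N$ columns are
independent. Otherwise, its last $N$ columns are. So $\ell=0$, and the linearization is
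controllable. Consequently, in any given time, a whole neighborhood of the origin can be
steered to the origin by smooth controls \cite[Chapter~3]{Sontag}.

The two steps together steer any state to the origin in an arbitrarily short time, and it
can then remain there. Since $L^a$ is even in $(v,w)$, the system is invariant under
$(t,p,u)\mapsto(-t,-p,-u)$. This gives the second assertion.
\end{proof}

\subsection{The undecidability theorem}

\begin{theorem}[Undecidability of the Noether property]
\label{thm:main}
Let $\tau>0$ and let $L^a$ be the scalar polynomial Lagrangian \eqref{eq:La}.
\begin{enumerate}
\item If $a\notin\mathcal H$, then $L^a$ has the stable Noether property.
\item If $a\in\mathcal H$, there are a horizon, a piecewise smooth history, and a
Lipschitz extremal without force whose energy jumps inside a subinterval of a cell on
which $q_0$ is constant.
\end{enumerate}
Hence no algorithm decides whether a polynomial Lagrangian with integer coefficients has
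the Noether property, even for $n=1$ and bounded degree. The same holds for the stable
Noether property, for chain convexity, for convexity up to a gauge-term, and for weak$^*$
lower semicontinuity on all horizons.
\end{theorem}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:halt} and Theorem~\ref{thm:criterion}.

Let $a\in\mathcal H$. By Lemma~\ref{lem:halt}, there are $N$, $x_0$ and $\mathbf x$ such
that the Hessian of $G(\mathbf v)=L^a_N(x_0,\mathbf x;0,\mathbf v)$ has a negative
eigenvalue on a nonempty open set $U$. The Hessian determinant is a nonzero polynomial,
with leading term $\prod12v_k^2$. So $\nabla G(U)$ has nonempty interior. By Sard's
theorem, it contains a regular value $\bar{\mathbf p}=\nabla G(\mathbf v^-)$ of $\nabla G$,
with $\mathbf v^-\in U$. Let $\mathbf v^+$ minimize
$G(\mathbf v)-\bar{\mathbf p}\cdot\mathbf v$. Then \eqref{eq:jump} holds, and the Hessian
is invertible at both $\mathbf v^-$ and $\mathbf v^+$.

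Therefore equations \eqref{eq:EL}, with $f=0$ and $q_0\equiv x_0$, have smooth local
solutions through $(\mathbf x,\mathbf v^-)$ and $(\mathbf x,\mathbf v^+)$ at time $\tau/2$.
Use the first on $[\tau/2-\varepsilon,\tau/2]$ and the second on
$[\tau/2,\tau/2+\varepsilon]$. Their momenta agree at $\tau/2$, so together they form a
trajectory of $\Sigma$. By Lemma~\ref{lem:control}, it extends to a piecewise smooth
trajectory on $[0,\tau]$ that begins and ends at the origin.

Put $T=N\tau$ and $q(t+(k-1)\tau)=x_k(t)$ for $0\le k\le N$ and $0\le t\le\tau$. All
positions and momenta vanish at $t=0$ and $t=\tau$. Thus $q$ is Lipschitz on $[-\tau,T]$
and $p$ is Lipschitz on $[0,T]$, so $q$ is an extremal. By \eqref{eq:jump}, its energy
jumps at $\tau/2$. This proves part 2.

Each of the listed properties holds for $L^a$ exactly when $a\notin\mathcal H$, by parts 1
and 2, Lemma~\ref{lem:halt}, Theorem~\ref{thm:gauge} and Remark~\ref{re:lsc}. The set
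$\mathcal H$ is not recursive.
\end{proof}

\begin{corollary}[Long horizons and non-semialgebraic gauge-terms]
For $a\in\mathcal H$, the least $T/\tau$ beyond which the DuBois--Reymond condition can fail
for $L^a$ is not bounded by any computable function of $a$. Moreover, some $L^a$ is convex
up to a gauge-term, but not up to any semialgebraic one.
\end{corollary}

\begin{proof}
For fixed $N$, convexity of $L^a_N$ is decidable \cite{Tarski}. By the proof of
Theorem~\ref{thm:criterion}, a failure on a horizon $T$ requires a nonconvex $L^a_N$ with
$N\le T/\tau+1$. A computable bound would thus decide $\mathcal H$.

The existence of a semialgebraic gauge-term described by a given number of polynomials of
given degrees is a first-order sentence over the reals, and so is decidable. Hence the
integers $a$ that admit a semialgebraic gauge-term form a recursively enumerable set. This
set is contained in the complement of $\mathcal H$, which is not recursively enumerable. So
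the inclusion is strict, and Theorem~\ref{thm:gauge} gives the conclusion.
\end{proof}

The dependence on the positions can be removed at the price of a second unknown function.

\begin{corollary}[Lagrangians depending only on velocities]
\label{cor:vel}
For $n=2$, chain convexity and the stable Noether property are undecidable for superlinear
Lagrangians $L(v,w)$ that are polynomials with integer coefficients.
\end{corollary}

\begin{proof}
Write $v=(x,\xi)$, $w=(y,\eta)$, $\omega=(\xi,\eta)$, and put
\[
L(v,w)=Q(x,y;\xi,\eta)+M\Theta^M,\qquad \Theta=1+x^2+y^2+|\omega|^4 .
\]
Consider increments $\mu\in\mathbb R^2$ of $(x,y)$ and $\zeta\in\mathbb R^2$ of $\omega$. The
Hessian form of $M\Theta^M$ is at least
$M^2\Theta^{M-1}(2|\mu|^2+4|\omega|^2|\zeta|^2)$. That of $Q$ differs from $2Q(x,y;\zeta)$ by
at most $C\Theta^k(|\mu|^2+|\omega||\mu||\zeta|)$, with $C$ and $k$ computable from $Q$.

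So, for a computable $M$, the Lagrangian $L$ is superlinear and its Hessian form is at least
$2Q(x,y;\zeta)$, with equality when $\omega=\mu=0$. Hence $L$ is chain convex exactly when all
$Q_N$ are nonnegative. We conclude by Lemma~\ref{lem:halt} and Theorem~\ref{thm:criterion}.
\end{proof}

\begin{remark}
We do not know whether Corollary~\ref{cor:vel} remains true for $n=1$.
\end{remark}

% ------------------------

\end{document}
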